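# How much context does recall need? A short proof of latent concept association in one-layer transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Rajendran, Ravikumar and Aragam showed that a one-layer transformer, whose value matrix acts as an associative memory, solves their latent concept association task once the context is long enough. This paper proves that theorem, for the same transformer and under the same hypotheses, with one use of Markov's inequality and a union bound. The explicit context length in their appendix omits a normalizing constant and is false in general. The proof here improves on the corrected length. The printed length is also shown to hold for all parameters with a different value matrix.

## 1 Introduction

How can a network recall a word that never appears in its prompt? Jiang et al. [JRRA24] study this question in a model where tokens are binary vectors and the prompt consists of random tokens near a hidden target. Their transformer lets each prompt token vote for its Hamming neighbors. Their main theorem (Theorem 1 there, made quantitative in Theorem 7) says that the target wins the vote with high probability.

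Their proof first estimates the entire token distribution, using Devroye's multinomial concentration inequality [Dev83]. It then carries an error tolerance through the logits and compares it with the gap between expected logits.

The estimation step can be dropped. Fix a rival of the target and discard their common neighbors. Equally many tokens remain on the two sides, and each token on the target's side is more likely by a factor of at least $e^{1/\beta}$, where $\beta$ is the temperature. Markov's inequality turns this ratio directly into an error bound.

**Contributions.**

1. The main theorem receives a short proof with an explicit rate, using no auxiliary lemma or external concentration theorem (Section 4.1). The whole proof is Appendix A.1.
2. The length printed in [JRRA24, Theorem 7] is shown to be false in general. The new bound implies the corrected length for all parameters, and the printed length over a wide range (Section 4.2).
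3. Another value matrix attains the printed length for all parameters (Section 4.3).

Items 2 and 3 account for the quantitative claim in [JRRA24]. Item 1 does not depend on them.

## 2 Literature review

**Associative memory in transformers.** The task, the construction and the theorem are due to [JRRA24], and I know of no proof other than theirs. Their construction builds on the outer-product memories of Bietti et al. [Bie+23]. Later work treats factual recall [NLB24] and context hijacking [Li+25] under different data models.

**Error bounds for voting.** Applying Markov's inequality to an exponential is Chernoff's method [Che52]. Its use on the difference of two vote counts is standard. For instance, Lu and Zhou [LZ16, proof of Theorem 4.2] make essentially the same moment calculation for majority voting in crowdsourcing. Section 4.3 adapts the classical Bhattacharyya bound for maximum likelihood [Kai67]. No novelty is claimed for these tools, and everything needed from them is derived below.

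## 3 Problem setup

### 3.1 Latent concept association

Identify the $V=2^m$ tokens with $\{0,1\}^m$, where $m\ge3$. Write $D_H$ for Hamming distance and $\mathcal N_1(t)$ for the set of $m$ tokens at distance one from $t$. Given $\beta>0$, put
$$
q=e^{-1/\beta}\in(0,1),\qquad Z=(1+q)^m-1 .
$$
The target $y$ is uniform. Given $y$, the context $x=(t_1,\dots,t_L)$ consists of independent draws from
$$
p_y(s)=q^{D_H(s,y)}/Z\quad(s\ne y),\qquad p_y(y)=0 .
$$
This is the setting of the main theorem of [JRRA24]. In their notation, $\omega=1$ and $\mathcal N(t)$ contains every token except $t$.

The error of a logit map $f$ is $R(f)=\mathbb P[\operatorname{argmax}f(x)\ne y]$. All bounds below hold however ties are broken.

### 3.2 Transformer network architecture

With $\chi(x)$ the one-hot encoding and $\sigma$ the column-wise softmax, the network is
$$
f^L(x)=\big[W_E^TW_V\operatorname{attn}(W_E\chi(x))\big]_{:L},\qquad
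\operatorname{attn}(U)=U\sigma\!\left(\frac{(W_KU)^T(W_QU)}{\sqrt{d_a}}\right).
$$
Following [JRRA24], take $W_K=W_Q=0$ and orthonormal token embeddings, so that $W_E^TW_E=I$. (Their statement says "rows" of $W_E$, while their proof uses columns. The two conditions agree for square $W_E$.)

Attention is then uniform. If $W_V=W_EMW_E^T$ for a $V\times V$ matrix $M$, the logit of token $t$ is
$$
f^L_t(x)=\frac1L\sum_{l=1}^LM(t,t_l). \tag{3.1}
$$

## 4 Theoretical analysis

### 4.1 The associative memory model

The value matrix of [JRRA24] is
$$
W_V=\sum_tW_E(t)\sum_{s\in\mathcal N_1(t)}W_E(s)^T,
$$
where $W_E(t)$ is the embedding of $t$. It corresponds to $M(t,s)=\mathbf 1\{s\in\mathcal N_1(t)\}$. Call this transformer the *neighbor model*. By (3.1), its logit for $t$ is the fraction of the context that lies in $\mathcal N_1(t)$.

**Theorem 1** ([JRRA24, Theorem 1]). *For all $m\ge3$, $\beta>0$ and $\varepsilon>0$, the neighbor model has $R(f^L)<\varepsilon$ for every sufficiently large $L$.*

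The reason is that every logit counts a set of $m$ tokens, and only the logit of $y$ counts the $m$ most likely ones. Theorem 5 in Appendix A.1 gives the quantitative statement and its proof.

### 4.2 On the context length

For $0<\varepsilon<1$, Theorem 7 of [JRRA24] asserts that the neighbor model has error at most $\varepsilon$ whenever $L$ exceeds
$$
L_0=\frac{m^2\,T}{(q-q^2)^2},\qquad T=\max\{100\log(3/\varepsilon),\ 80(V-1)\}.
$$
Its proof bounds the gap between expected logits below by $q-q^2$. This omits a factor $1/Z$: the expected logit of $y$ is itself only $mq/Z$. With that factor restored, their argument gives the length $Z^2L_0$.

Theorem 5 implies this corrected statement, as well as many cases of the printed one.

**Corollary 2.** *Let $0<\varepsilon<1$. The neighbor model has $R(f^L)<\varepsilon$ in each of these cases:*

- *(a) $L>Z^2L_0$;*
- *(b) $L>L_0$ and $qZ\le20m^2(m-2)$, which holds for every $\beta$ when $m\le16$;*
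- *(c) $L>L_0$ and $\varepsilon\ge Ve^{-20m^2(m-2)}$.*

Some restriction in (b) and (c) is necessary, because the context may contain no neighbor of the target.

**Proposition 3.** *The neighbor model satisfies $R(f^L)\ge(1-mq/Z)^L$. If $q(1-q)^2Z\ge101m^3$, then there are $\varepsilon\in(0,1)$ and $L>L_0$ with $R(f^L)>\varepsilon$.*

For each fixed $\beta$, this condition holds for all large $m$. One example is $\beta=1$, $m=64$.

### 4.3 On the role of the value matrix

The obstruction in Proposition 3 arises because the logit of $y$ ignores all tokens except its neighbors. It disappears if the value matrix stores approximate log-likelihoods. Choose $K$ with $q^{K/2}\le Z(1-\sqrt q)^2/42$, and set
$$
M(t,s)=-D_H(t,s)\quad(s\ne t),\qquad M(t,t)=-K. \tag{4.1}
$$
These weights depend on neither $L$ nor $\varepsilon$.

**Theorem 4.** *For all $m\ge3$ and $\beta>0$, the transformer given by (4.1) satisfies*
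$$
R(f^L)\le(V-1)\exp\big(-(1-\sqrt q)^2L/7\big).
$$
*In particular, $R(f^L)<\varepsilon$ whenever $0<\varepsilon<1$ and $L>L_0$.*

## 5 Conclusions

The main theorem of [JRRA24] follows from comparing the target with one rival at a time, without estimating the context distribution. The same method shows how much the value matrix matters. At fixed temperature and error, the neighbor model needs a context of length exponential in $m$, whereas length $O(m)$ suffices for (4.1).

## 6 Limitations

Like the theorem they revisit, these results concern constructed weights, orthonormal embeddings and $\omega=1$. They do not address training. Corollary 2 and Proposition 3 leave an intermediate range of parameters in which the validity of $L_0$ for the neighbor model is undecided.

## A Formal statement and proofs

### A.1 Proof for Section 4.1

**Theorem 5.** *For all $m\ge3$, $\beta>0$ and $L\ge1$, the neighbor model satisfies*
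$$
R(f^L)\le(V-1)e^{-\gamma L},\qquad \gamma=\frac{(m-2)\,q\,(1-\sqrt q)^2}{Z}.
$$
*In particular, $R(f^L)<\varepsilon$ whenever $L\ge L_1:=\gamma^{-1}\log(V/\varepsilon)$, which gives Theorem 1.*

*Proof.* Condition on $y$, fix $t\ne y$, and let
$$
A=\mathcal N_1(y)\setminus\mathcal N_1(t),\qquad B=\mathcal N_1(t)\setminus\mathcal N_1(y).
$$
Distinct tokens have two common neighbors if they are at distance two, and none otherwise. So $|A|=|B|\ge m-2$. Each token of $A$ has probability $q/Z$, and each token of $B$ has probability at most $q^2/Z$. Hence $a=p_y(A)$ and $b=p_y(B)$ satisfy
$$
a\ge(m-2)q/Z,\qquad b\le qa .
$$

Let $n_A$ and $n_B$ count the context positions whose tokens lie in $A$ and $B$. If $f^L_t\ge f^L_y$, then $n_B\ge n_A$, so $q^{(n_A-n_B)/2}\ge1$. By Markov's inequality and independence,
$$
\begin{aligned}
\mathbb P[f^L_t\ge f^L_y]\le\mathbb E\,q^{(n_A-n_B)/2}
&=\big(1-a(1-\sqrt q)+b(1/\sqrt q-1)\big)^L\\
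&\le\big(1-a(1-\sqrt q)^2\big)^L\le e^{-\gamma L}.
\end{aligned}
$$
Sum over the $V-1$ choices of $t$ and average over $y$. ∎

### A.2 Proofs for Section 4.2

*Proof of Corollary 2.* By Theorem 5, it suffices to show $L\ge L_1$. Since $1-q\le2(1-\sqrt q)$,
$$
\frac{L_1}{L_0}\le\frac{4qZ\log(V/\varepsilon)}{m^2(m-2)\,T}. \tag{A.1}
$$
For $V\ge8$ we have $\log(V/3)\le(V-1)/7$. Therefore
$$
\log(V/\varepsilon)=\log(V/3)+\log(3/\varepsilon)\le\frac T{560}+\frac T{100}\le\frac T{80}. \tag{A.2}
$$
Together these give
$$
\frac{L_1}{L_0}\le\frac{qZ}{20m^2(m-2)}.
$$
This proves (b). It also proves (a), because $q\le Z$. For $3\le m\le16$, the condition in (b) follows from $qZ\le2^m\le20m^2(m-2)$.

For (c), insert $4qZ\le4(V-1)\le T/20$ into (A.1) to get
$$
\frac{L_1}{L_0}\le\frac{\log(V/\varepsilon)}{20m^2(m-2)}\le1 .\qquad∎
$$

*Proof of Proposition 3.* Put $\delta=mq/Z$. With probability $(1-\delta)^L$, the context avoids $\mathcal N_1(y)$. In that event $y$ has logit zero, while every neighbor of $t_1$ has positive logit. Thus $R(f^L)\ge(1-\delta)^L$.

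Now let $c=(q-q^2)^2/(100m^2)$. The hypothesis says that $\delta\le100c/101$. In particular $\delta<1/101$, and so
$$
-\log(1-\delta)\le\frac{\delta}{1-\delta}<c .
$$
Take $\varepsilon=4e^{-cL}$. The first term in the maximum defining $L_0$ is then $c^{-1}\log(3/\varepsilon)<L$, and the second does not depend on $L$. For all large $L$ we therefore have $\varepsilon<1$, $L>L_0$ and $R(f^L)\ge(1-\delta)^L>\varepsilon$. ∎

### A.3 Proof for Section 4.3

*Proof of Theorem 4.* Condition on $y$, fix $t\ne y$, and write $k=D_H(y,t)$ and $\eta=(1-\sqrt q)^2$. By (3.1), Markov's inequality and independence,
$$
\mathbb P[f^L_t\ge f^L_y]
\le\Big(\mathbb E_{s\sim p_y}\,q^{(M(y,s)-M(t,s))/2}\Big)^L
=\Big(\sum_s\sqrt{p_y(s)p_t(s)}+\frac{q^{(k+K)/2}}Z\Big)^L. \tag{A.3}
$$
The last fraction comes from $s=t$. It is at most $\eta/42$ by the choice of $K$.

Next, a draw from $p_y$ is equidistant from $y$ and $t$ with probability at most $2/3$. For odd $k$ the probability is zero. For $k=2j$ it is
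$$
\binom{2j}{j}\frac{q^j(1+q)^{m-2j}}Z\le\frac{2q(1+q)^{m-2}}Z\le\frac23 .
$$
The first inequality holds because increasing $j$ by one multiplies the left side by at most $4q/(1+q)^2\le1$. The second follows by applying the AM–GM inequality to the last three terms of $Z=q\sum_{i=0}^{m-1}(1+q)^i$.

If $s$ is not equidistant, the smaller of $p_y(s)$ and $p_t(s)$ is at most $q$ times the larger. Then $\big(\sqrt{p_y(s)}-\sqrt{p_t(s)}\big)^2\ge\eta\,p_y(s)$, and consequently
$$
\sum_s\sqrt{p_y(s)p_t(s)}=1-\frac12\sum_s\Big(\sqrt{p_y(s)}-\sqrt{p_t(s)}\Big)^2\le1-\frac\eta6 .
$$
So (A.3) is at most $(1-\eta/7)^L\le e^{-\eta L/7}$. Summing over $t$ and averaging over $y$ gives the error bound.

This bound is below $\varepsilon$ once $L\ge7\eta^{-1}\log(V/\varepsilon)$. By (A.2) and $\eta\ge(1-q)^2/4$, that threshold is at most $T/(1-q)^2\le L_0$. ∎
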